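# Extragradient steps with resolvents in Hilbert spaces: an impossibility theorem and an exact step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a maximal monotone operator, and let $A$ be a monotone Lipschitz mapping on a closed convex set $C\supset D(M)$. When $M$ is a normal cone, the extragradient method finds a zero of $A+M$ while carrying one vector from step to step and evaluating $A$ only on $C$. We prove that no method with these two properties works for every $M$, if its step is a fixed finite combination of resolvents of $M$, evaluations of $A$, and linear operations with constant scalar coefficients. The number of evaluations per step is arbitrary. For a sum $A+M_1+M_2$, no one-vector method of this form exists even when $A$ is defined everywhere. We also prove that the extragradient iteration with resolvents and nonincreasing step sizes $r_n$ converges weakly to a solution of every solvable problem in Hilbert space if and only if $\sum r_n^2=\infty$ and $\sum r_n^4<\infty$.

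**MSC:** 47H05; 47J25; 65K15; 90C33

**Keywords:** extragradient method; maximal monotone operator; resolvent; splitting without lifting; hybrid projection algorithm

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $L>0$ is fixed. We write $\mathrm{Proj}_C$ for the metric projection and $N_C$ for the normal cone. Unless stated otherwise, $A:C\to H$ is monotone and $L$-Lipschitz, and $M:H\rightrightarrows H$ is maximal monotone with $D(M)\subset C$. Put $J_r=(I+rM)^{-1}$. The problem under study is to find $x$ such that
$$0\in Ax+Mx. \tag{1.1}$$

If $M=N_C$, then (1.1) is the classical variational inequality and $J_r=\mathrm{Proj}_C$. In that case the iteration
$$z_n=J_{r_n}(x_n-r_nAx_n),\qquad x_{n+1}=J_{r_n}(x_n-r_nAz_n) \tag{1.2}$$
is the extragradient method of Korpelevich [2].

Gu and Lu [1] work with $A$ and $M$ as above, and obtain strong convergence by the shrinking projection technique of [3]. Their algorithm keeps the two operators apart. The resolvent of $M$ is paired with an inverse-strongly monotone mapping, and $A$ is paired with $\mathrm{Proj}_C$. They therefore find a common solution of separate problems, and they do not solve (1.1). We ask whether the resolvent can take over the role of the projection, either in (1.2) or in a more elaborate step.

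With a small constant step, (1.2) is known to work when $M$ is a subdifferential [4] or is 3-cyclically monotone [5]. Upadhyaya, Latafat and Giselsson [6, Example B.2] gave an instance with a general $M$ on which it diverges.

The standard methods for general $M$ each need something that Korpelevich's method does not. Tseng's method [7] leaves $C$, so it needs either a separate projection onto $C$ or values of $A$ outside $C$. The method of Malitsky and Tam [8] stores a second vector. Extending $A$ is not always possible. For example, $A(t,0)=(0,|t|-1)$ is monotone on $\mathbb R\times\{0\}$ and has a nonconvex zero set, so it has no continuous monotone extension to $\mathbb R^2$; compare [9, Proposition 3].

There is a similar gap for $A+M_1+M_2$. One stored vector suffices if $A$ is inverse-strongly monotone [10]. For monotone Lipschitz $A$, Ryu and Vũ [11] showed that the natural combination of the Douglas–Rachford method with Tseng's method can fail.

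The counterexamples in [6, 11] concern individual algorithms. Results on whole classes of splittings began with Ryu [12], who proved that one stored vector is not enough for three maximal monotone operators. Further bounds on the number of stored vectors, called the lifting, appear in [13, 14]. Those results obstruct the encoding of solutions as fixed points. Our two problems do admit one-vector encodings, given by the forward–backward and Davis–Yin mappings, so a different argument is needed.

Theorem 2.2 rules out all one-vector schemes for both problems, in the sense defined below. Theorem 2.3 treats parameters that vary in compact ranges, as they do in [1]. Theorem 2.5 determines which nonincreasing step sizes make (1.2) converge for all solvable problems.

The idea of excluding a class of methods by applying function theory to scalar test equations comes from Dahlquist [15]. The sufficiency part of Theorem 2.5 uses Nemirovski's view of the extragradient step as an approximate proximal step [16], together with square-summable relative errors as in Han and He [17].

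**Definition 1.1** A *scheme* for $A+M_1+\dots+M_N$ is a finite list of instructions that starts from one input vector $x$ and produces new vectors one at a time. Each new vector is one of the following:

1. a linear combination of earlier vectors with fixed real coefficients;
2. $(I+\lambda M_j)^{-1}v$, where $v$ is an earlier vector and $\lambda>0$ is fixed for that instruction;
3. $Av$, where $v$ is an earlier vector.

Two of the vectors are designated $Tx$ and $Ux$. The associated method is $x_{n+1}=Tx_n$, and $Ux_n$ is its approximate solution. The constants may depend on $L$, but not on $H$, the operators, or $x$.

A scheme for $A+M$ is *feasible with state space $X$*, where $X=C$ or $X=H$, if for all $H,C,A,M$ as above and all $x\in X$, every argument of $A$ lies in $C$ and $Tx\in X$.

The step (1.2) is feasible with state space $C$. So are its Mann relaxations and all finite compositions of such steps.

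We use the following *test problems*. Identify $\mathbb R^2$ with $\mathbb C$. Let $\Pi$ be the set of tuples $(a,m_1,\dots,m_N)$ whose entries have positive real part and modulus less than $L$. For such a tuple and $b\in\mathbb C$, take
$$C=H=\mathbb C,\qquad Ay=ay+b,\qquad M_jy=m_jy. \tag{1.3}$$
These operators are strongly monotone and $L$-Lipschitz. With $\sigma=a+m_1+\dots+m_N$, the unique zero of their sum is $p=-b/\sigma$.

On a test problem, any scheme takes the form
$$Tx=Rx+Gb,\qquad Ux=Px+Qb. \tag{1.4}$$
Here $R,G,P,Q$ are polynomials in $a$ and in finitely many of the functions $(1+\lambda m_j)^{-1}$. In particular, they are rational and holomorphic near $\overline\Pi$. If $N=1$, we write $m=m_1$.

The proofs rest on five lemmas.

**Lemma 1.2** *The operator $A+M$ is maximal monotone.*

*Proof* Let $0<r<1/L$ and $x\in H$. The mapping $v\mapsto J_r(x-rAv)$ is a contraction of $C$. Its fixed point $w$ satisfies $x\in w+r(A+M)w$. Minty's theorem gives the result. □

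**Lemma 1.3** [18] *Let $K$ be maximal monotone with a zero, and let $r_n>0$ satisfy $\sum r_n^2=\infty$. Then every sequence $x_{n+1}=(I+r_nK)^{-1}x_n$ converges weakly to a zero of $K$.*

**Lemma 1.4** *Let $\phi$ be holomorphic near $0$, with $\phi(0)=0$. Suppose that $\operatorname{Re}\phi(\varepsilon)\le0$ for all small $\varepsilon$ with $\operatorname{Re}\varepsilon\ge0$. Then $\phi'(0)$ is real, and $\phi'(0)=0$ implies $\phi\equiv0$.*

*Proof* If $\phi\not\equiv0$, write $\phi(\varepsilon)=c\varepsilon^k+O(\varepsilon^{k+1})$ with $c\ne0$. Then $\operatorname{Re}(ce^{ik\theta})\le0$ for $|\theta|\le\pi/2$. These points sweep an angle $k\pi$, so $k=1$ and $c<0$. □

**Lemma 1.5** *Let $E\subset\mathbb C$ be a finite set or a compact real interval, and suppose that $E$ is disjoint from $E^*=\{-\bar\zeta:\zeta\in E\}$. Let $q$ be holomorphic on $\mathbb C\setminus E$, tend to $0$ at infinity, and be real on a nondegenerate interval of the imaginary axis. Then $q\equiv0$.*

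*Proof* The function $q^*(\zeta)=\overline{q(-\bar\zeta)}$ is holomorphic off $E^*$. It agrees with $q$ on the interval, and hence on the connected set $\mathbb C\setminus(E\cup E^*)$. Since $E\cap E^*=\emptyset$, the two functions together define an entire function. It vanishes by Liouville's theorem. □

The next lemma turns feasibility into a property of $R$.

**Lemma 1.6** *For a feasible scheme, $(\partial_mR)(\zeta,-\zeta)\to0$ as $|\zeta|\to\infty$.*

*Proof* Expanding the linear combinations, we can write every vector of the scheme as
$$v=\kappa x+\sum_l\theta_lz_l+\sum_l\varphi_lAw_l.$$
The $z_l$ are resolvent outputs and the $w_l$ are arguments of $A$ in the instructions executed so far. The coefficients do not depend on the problem.

For $(a,m)\in\Pi$ with $|a|<L/2$, consider
$$H=\mathbb C^2,\quad C=\mathbb C\times\{0\},\quad A(y,0)=(ay,Ly/2),\quad M=mI+N_C.$$
These data satisfy the standing assumptions, and $J_\lambda(y,s)=(y/(1+\lambda m),0)$. Run the scheme from $x=(1,0)$, and denote first coordinates by hats. They are the same rational functions of $(a,m)$ as in (1.3) with $x=1$ and $b=0$. We have
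$$v=\Big(\kappa+\sum\theta_l\hat z_l+a\sum\varphi_l\hat w_l,\ \ \frac L2\sum\varphi_l\hat w_l\Big).$$
If $v$ is required to lie in $C$, then $\sum\varphi_l\hat w_l$ vanishes on an open set, and hence identically. For such a vector,
$$\hat v=\kappa+\sum\theta_l\hat z_l. \tag{1.5}$$
If $X=H$, we may also start from $x=(0,1)$. Then all $z_l$ and $w_l$ vanish, and $v=\kappa x$. Thus $\kappa=0$ in (1.5) when $X=H$.

Say that a rational function $f(a,m)$ has *order at most $\nu$* if
$$f(\zeta,-\zeta)=O(|\zeta|^\nu),\qquad(\partial_mf)(\zeta,-\zeta)=O(|\zeta|^{\nu-1})\qquad(|\zeta|\to\infty).$$
Multiplication by $a$ raises this bound by one, and multiplication by $(1+\lambda m)^{-1}$ lowers it by one.

Put $\nu=0$ if $X=C$ and $\nu=-1$ if $X=H$. We claim that all $\hat z_l$ and $\hat w_l$ have order at most $\nu$. If this holds up to some instruction, then every vector available at that point has order at most $\nu+1$. A new resolvent output therefore has order at most $\nu$. A new argument of $A$ has order at most $\nu$ by (1.5). This proves the claim.

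If $X=H$, it follows that $R$ has order at most $\nu+1=0$. If $X=C$, then (1.5) applies to $Tx$ and gives the same bound. □

## 2 Main results

We first show that a scheme which is consistent and stable on the test problems must have $R\equiv1$.

**Proposition 2.1** *Consider either a feasible scheme for $A+M$ or an arbitrary scheme for $A+M_1+M_2$. Suppose that $R=1$ on $\{\sigma=0\}$ and $|R|\le1$ on $\Pi$. Then $R\equiv1$.*

*Proof* By continuity, $|R|\le1$ on $\overline\Pi$.

First let $N=1$, and put $q(\zeta)=(\partial_mR)(\zeta,-\zeta)$. For real $t$ with $|t|<L$, the function
$$\phi_t(\varepsilon)=\log R(it,-it+\varepsilon)$$
satisfies the assumptions of Lemma 1.4. Hence $q(it)=\phi_t'(0)$ is real.

The poles of $q$ are among the positive numbers $1/\lambda$, where $\lambda$ runs over the resolvent parameters. By Lemma 1.6, $q$ tends to $0$ at infinity. Lemma 1.5 gives $q\equiv0$, and then Lemma 1.4 gives $\phi_t\equiv0$. Thus $R(it,\cdot)\equiv1$ for all $|t|<L$, and so $R\equiv1$.

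Next let $N=2$. Fix a real $t$ with $0<|t|<L/2$, and put
$$q(\zeta)=(\partial_{m_2}R)(it,\zeta,-it-\zeta).$$
For real $\tau$ with $|\tau|<L/2$, Lemma 1.4 applies to
$$\varepsilon\mapsto\log R(it,i\tau,-it-i\tau+\varepsilon).$$
It shows that $q(i\tau)$ is real.

Every term of $\partial_{m_2}R$ contains a factor $(1+\lambda m_2)^{-2}$. Its other factors stay bounded as $|\zeta|\to\infty$, because $a=it$ is fixed. Hence $q$ tends to $0$ at infinity.

The poles of $q$ have the form $-1/\lambda$ or $1/\lambda-it$. Their reflections in the imaginary axis have the form $1/\lambda$ or $-1/\lambda-it$. These two sets are disjoint because $t\ne0$. Lemma 1.5 gives $q\equiv0$. By Lemma 1.4, $R(it,i\tau,\cdot)\equiv1$ for all such $t$ and $\tau$. Therefore $R\equiv1$. □

**Theorem 2.2** *Consider either*

(a) *a feasible scheme for $A+M$, or*

(b) *an arbitrary scheme for $A+M_1+M_2$, with $A$ defined on the whole space.*

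*Then there are affine, strongly monotone, $L$-Lipschitz operators on $\mathbb R^2$ and a starting point $x$ such that neither $\{UT^nx\}$ nor its sequence of Cesàro means converges to the unique zero of the sum.*

*Proof* Suppose that the means converge to $p=-b/\sigma$ for every test problem and every $x$.

If $P\equiv0$ in (1.4), then $\sigma Q=-1$ on $\Pi$. This is impossible, since $Q$ is holomorphic at the origin. So $P\ne0$ on a dense open subset $\Pi'$ of $\Pi$.

Fix a point of $\Pi'$. Taking $b=0$ and $x=1$, we see that the means of $\{R^n\}$ tend to $0$. Hence
$$|R|\le1\quad\text{and}\quad R\ne1\qquad\text{on }\Pi'. \tag{2.1}$$
Now take $b=1$, and start from the fixed point $G/(1-R)$ of $T$. The output is constant, so it equals $-1/\sigma$. This gives
$$(1-R)(1+\sigma Q)=-\sigma PG.$$
The equality holds on $\Pi'$, so it is an identity of rational functions. In particular, $R=1$ on $\{\sigma=0\}$.

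By continuity, $|R|\le1$ on $\Pi$. Proposition 2.1 yields $R\equiv1$, which contradicts (2.1). Thus the means fail to converge to $p$ for some test problem and starting point, and then so does the sequence itself. □

The next theorem lets the scheme change at every step.

**Theorem 2.3** *Let $T_1,T_2,\dots$ be feasible schemes with state space $C$, chosen independently of the problem. Suppose that*

(a) *the numbers of instructions and the coefficients are uniformly bounded;*

(b) *all resolvent parameters lie in an interval $[c,d]$ with $c>0$;*

(c) *each $T_n$ fixes every solution of (1.1).*

*If the iteration $x_{n+1}=T_nx_n$ is bounded for every test problem and starting point, then there is $\varepsilon_0>0$ such that*
$$\|x_n\|^{1/n}\to1$$
*for $H=C=\mathbb R^2$, $A=\varepsilon I$, $M=0$, $0<\varepsilon<\varepsilon_0$ and $x_1\ne0$. In particular, no such method converges linearly on all strongly monotone problems.*

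*Proof* Let $R_n$ be the function in (1.4) for $T_n$, and put $E=[1/d,1/c]$. By (a) and (b), the $R_n$ are uniformly bounded on compact subsets of $\{(a,m):-m\notin E\}$.

For $Ay=ity$ and $My=-ity$ with $|t|<L$, every point is a solution. So (c) gives $R_n(\zeta,-\zeta)\equiv1$. By Cauchy's estimates, there is a polydisc $\Delta$ about the origin, of radius $\varepsilon_0<L$, on which $|R_n-1|\le1/2$ for all $n$. The functions
$$\Lambda_k=\frac1k\sum_{n=1}^k\log R_n$$
are uniformly bounded on $\Delta$. Let $\Lambda$ be a locally uniform limit of a subsequence. Then $\Lambda(\zeta,-\zeta)=0$. Boundedness of the iterates gives $\operatorname{Re}\Lambda\le0$ on $\Pi\cap\Delta$, and hence on $\overline\Pi\cap\Delta$.

Consider
$$q_k(\zeta)=\frac1k\sum_{n=1}^k(\partial_mR_n)(\zeta,-\zeta).$$
These functions are holomorphic and locally uniformly bounded on $\mathbb C\setminus E$. They vanish at infinity by Lemma 1.6. The maximum principle, applied to $\zeta q_k(\zeta)$ outside a large disc, gives $q_k(\zeta)=O(1/|\zeta|)$ uniformly in $k$. A further subsequence therefore converges to a function $q$ that is holomorphic off $E$ and vanishes at infinity.

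Near the origin, $q(\zeta)=(\partial_m\Lambda)(\zeta,-\zeta)$. Lemma 1.4, applied to $\varepsilon\mapsto\Lambda(it,-it+\varepsilon)$, shows that $q(it)$ is real for small real $t$. Lemma 1.5 gives $q\equiv0$. By Lemma 1.4 and the identity theorem, $\Lambda\equiv0$.

Every subsequential limit is zero, so $\Lambda_k\to0$ on $\Delta$. For $A=\varepsilon I$ and $M=0$, we have $|x_{k+1}|=|x_1|\exp(k\operatorname{Re}\Lambda_k(\varepsilon,0))$. The conclusion follows. □

For step sizes restricted as in [1], this gives the following.

**Corollary 2.4** *Let $0<c\le r_n\le d$. Then (1.2) is unbounded for some test problem and starting point.*

*Proof* For $A=\varepsilon I$ and $M=0$, the step multiplies $x_n$ by $1-r_n\varepsilon+r_n^2\varepsilon^2$. For small $\varepsilon$, this number lies in $(0,1-c\varepsilon/2]$. Apply Theorem 2.3. □

We now allow the step sizes to tend to zero.

**Theorem 2.5** *Let $\{r_n\}$ be a nonincreasing sequence of positive numbers. The following are equivalent.*

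(i) *For all $H,C,A,M$ for which (1.1) has a solution, and all $x_1\in C$, the sequence (1.2) converges weakly to a solution.*

(ii) *$\sum r_n^2=\infty$ and $\sum r_n^4<\infty$.*

*The implication* (ii) $\Rightarrow$ (i) *holds for arbitrary positive sequences. If $\{r_n\}$ is nonincreasing and $\sum r_n^4=\infty$, then $\|x_n\|\to\infty$ for some solvable problem in $\ell^2$ and some starting point. In that problem $A$ is linear, and $M$ is the sum of a bounded skew operator and a normal cone.*

*Proof* First, assume (ii). By Lemma 1.2, $K=A+M$ is maximal monotone. Put
$$w_n=(I+r_nK)^{-1}x_n,\qquad d_n=\|x_n-w_n\|.$$
The mapping $\Phi_n(v)=J_{r_n}(x_n-r_nAv)$ is $Lr_n$-Lipschitz on $C$ and fixes $w_n$. Since $x_{n+1}=\Phi_n(\Phi_n(x_n))$,
$$\|x_{n+1}-w_n\|\le L^2r_n^2d_n. \tag{2.2}$$
For a solution $p$, firm nonexpansiveness gives $\|w_n-p\|^2\le\|x_n-p\|^2-d_n^2$. By (2.2) and the Cauchy–Schwarz inequality,
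$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1+2L^4r_n^4)\big(\|w_n-p\|^2+\tfrac12d_n^2\big)\\&\le(1+2L^4r_n^4)\|x_n-p\|^2-\tfrac12d_n^2.\end{aligned}$$
Hence $\{x_n\}$ is bounded and $\sum d_n^2<\infty$. Using (2.2) and the Cauchy–Schwarz inequality again, we obtain
$$\delta_l:=\sum_{n\ge l}\|x_{n+1}-w_n\|\to0\qquad(l\to\infty).$$

The exact proximal sequence started from $x_l$ at time $l$ stays within $\delta_l$ of $\{x_n\}_{n\ge l}$, because resolvents are nonexpansive. By Lemma 1.3, it converges weakly to a solution $p_l$. We have $\|p_l-p_{l'}\|\le\delta_l+\delta_{l'}$, so $p_l$ converges in norm to a solution $\bar p$. For each unit vector $h$,
$$\limsup_{n\to\infty}|\langle x_n-\bar p,h\rangle|\le\delta_l+\|p_l-\bar p\|.$$
Letting $l\to\infty$ proves (i).

Next, suppose that $\sum r_n^2<\infty$. Take $H=C=\mathbb C$, $A=0$, $My=iy$ and $x_1=1$. Then $|x_{n+1}|^2=\prod_{k\le n}(1+r_k^2)^{-1}$ has a positive limit. The only solution is $0$, so (i) fails.

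Finally, suppose that $\sum r_n^4=\infty$. Multiplying both operators by $\delta>0$ has the same effect on (1.2) as multiplying the steps by $\delta$. We may therefore assume that $r_1\le1/4$, and it suffices to construct an example with $\|A\|\le2$.

*The operators.* Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and put
$$Y=\ell^2(\mathbb C)\times\mathbb R,\qquad e_0=(0,1)\in Y,\qquad\Gamma=\{(u,\eta)\in Y:\|u\|\le\eta\}.$$
The cone $\Gamma$ is self-dual, so $N_\Gamma s=\{v\in-\Gamma:\langle v,s\rangle=0\}$ for $s\in\Gamma$. Let $\omega_j=2^{-j/2}$ for $j\ge1$, and define $(\Omega u)_j=i\omega_ju_j$. Extend $\Omega$ to $Y$ by $\Omega e_0=0$. On $H=Y\times Y$, with $C=Y\times\Gamma$, put
$$A(y,s)=\big(-s,\ y+\langle s,e_0\rangle e_0\big),\qquad M(y,s)=(\Omega y+s,\ -y)+N_C(y,s).$$
Then $\|A\|\le2$ and $\langle A(y,s),(y,s)\rangle=\langle s,e_0\rangle^2\ge0$. The linear part of $M$ is bounded and skew, so $M$ is maximal monotone by the argument of Lemma 1.2. The origin solves (1.1).

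*One step.* Let $0<r\le1/4$ and $x=(y,0)$, where $y=(u,\eta)$. Define
$$\beta=\frac{r^2}{2+r^2},\qquad w=r\Omega\big((1+\beta)I+r\Omega\big)^{-1}u,$$
and
$$s'=\frac\beta r(-w,\|w\|),\qquad y'=(u-w,\ \eta-\beta\|w\|),\qquad y^+=(I+r\Omega)^{-1}(y+rs').$$
We claim that (1.2) produces $z=(y',s')$ and $x^+=(y^+,0)$.

The inclusion $x-rAx-z\in rMz$ means that
$$(I+r\Omega)y'=y-rs',\qquad-r(y-y')-s'\in N_\Gamma s'. \tag{2.3}$$
The equality follows from the definition of $w$. For the inclusion, direct calculation gives
$$-r(y-y')-s'=-\frac{r(1+r^2)}{2+r^2}\,(w,\|w\|).$$
This vector belongs to $-\Gamma$ and is orthogonal to $s'\in\Gamma$. Thus (2.3) holds.

Put $\gamma=\langle s',e_0\rangle$. The inclusion $x-rAz-x^+\in rMx^+$ means that
$$(I+r\Omega)y^+=y+rs',\qquad y^+-y'-\gamma e_0\in-\Gamma. \tag{2.4}$$
The equality is the definition of $y^+$. Together with (2.3), it gives $y^+-y'=2r(I+r\Omega)^{-1}s'$. The $\ell^2$ component of this vector has norm at most $2r\gamma$, and its last component is $2r\gamma$. The inclusion in (2.4) follows because $2r\le1-2r$. This proves the claim.

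Consequently, if $x_1=((u_1,0),0)$, then every iterate has the form $x_n=((u_n,\eta_n),0)$. One step acts by
$$u_j^+=\frac{1+\beta+i(1-\beta)r\omega_j}{(1+ir\omega_j)(1+\beta+ir\omega_j)}\,u_j,\qquad\eta^+=\eta+\beta\|w\|.$$
We have $|1+\beta+ir\omega_j|\le(1+\beta)|1+ir\omega_j|\le2$ and $\beta\ge r^2/3$. Hence, for all $n$ and $j$,
$$|u_{n+1,j}|\ge\frac{|u_{n,j}|}{1+r_n^2\omega_j^2},\qquad\eta_{n+1}-\eta_n\ge\frac16r_n^3\omega_j|u_{n,j}|. \tag{2.5}$$

*The starting point.* Put $t_n=\sum_{k\le n}r_k^2$, which tends to infinity. For $j\ge1$, let
$$I_j=\{n:2^{j-1}<t_n\le2^j\},\qquad\rho_j=\min_{n\in I_j}r_n.$$
Since $r_n^2\le1/16$, we have $2^{j-2}\le\sum_{n\in I_j}r_n^2\le2^j$. For $n\in I_j$, the first inequality in (2.5) gives
$$|u_{n,j}|\ge\exp(-\omega_j^2t_n)|u_{1,j}|\ge|u_{1,j}|/3.$$
The second inequality then gives
$$\sum_{n\in I_j}(\eta_{n+1}-\eta_n)\ge\frac1{72}\,2^{j/2}\rho_j|u_{1,j}|. \tag{2.6}$$

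Because the steps are nonincreasing, $\sum_{n\in I_{j+1}}r_n^4\le2^{j+1}\rho_j^2$. So the sequence $(2^{j/2}\rho_j)$ is not in $\ell^2$. By the uniform boundedness principle, some $u_1\in\ell^2$ satisfies $\sum_j2^{j/2}\rho_j|u_{1,j}|=\infty$. For this choice, (2.6) gives $\eta_n\to\infty$. □

**Corollary 2.6** *For $r_n=cn^{-\theta}$ with $c>0$ and $\theta\ge0$, statement* (i) *of Theorem 2.5 holds if and only if $1/4<\theta\le1/2$.*

The lower bound in restriction (b) of Theorem 2.3 cannot be dropped. To see this, we replace the projection in Tseng's method [7] by a resolvent with a vanishing parameter.

**Proposition 2.7** *Suppose that (1.1) has a solution. Let $0<r<1/L$, and let $\lambda_n>0$ satisfy $\sum\lambda_n<\infty$. For $x_1\in C$, define*
$$z_n=J_r(x_n-rAx_n),\quad v_n=z_n+r(Ax_n-Az_n),\quad x_{n+1}=J_{\lambda_n}(v_n-\lambda_nAz_n).$$
*Then $\{x_n\}$ converges weakly to a solution. If $A+M$ is strongly monotone, it converges linearly in norm.*

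*Proof* Let $p$ be a solution, and let $\mu\ge0$ be a modulus of strong monotonicity of $A+M$. Since $(x_n-v_n)/r\in(A+M)z_n$, we have Tseng's estimate
$$\begin{aligned}\|v_n-p\|^2&=\|x_n-p\|^2-\|x_n-z_n\|^2+\|v_n-z_n\|^2-2\langle x_n-v_n,z_n-p\rangle\\&\le\|x_n-p\|^2-(1-r^2L^2)\|x_n-z_n\|^2-2r\mu\|z_n-p\|^2.\end{aligned} \tag{2.7}$$
Also $p=J_\lambda(p-\lambda Ap)$ for every $\lambda>0$. Hence $\|z_n-p\|\le2\|x_n-p\|$ and
$$\|x_{n+1}-p\|\le\|v_n-p\|+2L\lambda_n\|x_n-p\|. \tag{2.8}$$

By (2.7) and (2.8), the sequences $\|x_n-p\|$ and $\|v_n-p\|$ converge to the same limit. Therefore $x_n-z_n\to0$ and $x_n-v_n\to0$. Since $A+M$ is maximal monotone, every weak cluster point of $\{x_n\}$ is a solution. Opial's lemma gives weak convergence.

If $\mu>0$, then (2.7) gives $\|v_n-p\|\le\theta\|x_n-p\|$ for a fixed $\theta<1$. Linear convergence follows from (2.8). □

**Remark 2.8** Several known methods lie just outside Theorem 2.2.

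- In case (a), a convergent method with constant parameters exists if $M$ is a subdifferential [4], if $\mathrm{Proj}_C$ may be used or $A$ is defined everywhere [7], or if a second vector is stored [8].
- In case (b), one exists if $A$ is inverse-strongly monotone [10] or if a second vector is stored [19]. The least number of stored vectors for $A+M_1+M_2$ is therefore exactly two, however many evaluations are made per step.

Our negative results do not cover coefficients chosen from the computed vectors, as in line searches. The necessity of $\sum r_n^4<\infty$ is proved only for nonincreasing steps, and the example is infinite-dimensional.

## 3 Applications

We begin with the hybrid projection algorithm used in [1]. It can turn a weakly convergent method into a strongly convergent one. However, it cannot make a feasible step with state space $C$ solve (1.1) in general, and here no restriction on the parameters is needed.

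**Theorem 3.1** *Let $T_1,T_2,\dots$ be any feasible schemes with state space $C$, chosen independently of the problem. Consider*
$$\begin{cases}x_1\in C,\quad C_1=C,\\ y_n=T_nx_n,\\ C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=\mathrm{Proj}_{C_{n+1}}x_1.\end{cases}$$
*For some test problem and some $x_1$, either one of the sets $C_n$ is empty or $\{x_n\}$ does not converge to the solution.*

*Proof* If every $T_n$ is the identity on every test problem, then $x_n=x_1$, and any $x_1\ne p$ will do. Otherwise, let $n$ be the first index for which this fails. Then $x_n=x_1$ for every test problem and starting point. Write $T_nx=Rx+Gb$.

Suppose that $|T_nx-p|\le|x-p|$ for all test problems and all $x$. Taking $b=0$ gives $|R|\le1$ on $\Pi$. Taking $b=1$ and $x=p$ gives $R-1=\sigma G$. By Proposition 2.1, $R\equiv1$, and so $G\equiv0$. This contradicts the choice of $n$.

Hence $|T_nx_1-p|>|x_1-p|$ for some test problem and some $x_1$. The closed set $C_{n+1}$ then excludes $p$ and contains all later iterates. □

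Our second application concerns equilibrium problems. Let $F:C\times C\to\mathbb R$ satisfy the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $x\in C$, put
$$A_Fx=\{v\in H:F(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C\},$$
and put $A_Fx=\emptyset$ otherwise. By [20], $A_F$ is maximal monotone, and its resolvents are the usual resolvents of $F$. The generalized equilibrium problem asks for $x\in C$ such that
$$F(x,y)+\langle Ax,y-x\rangle\ge0\qquad\text{for all }y\in C. \tag{3.1}$$
This is (1.1) with $M=A_F$.

**Theorem 3.2** *Theorems 2.2(a), 2.3, 2.5 and 3.1 remain true when $M$ ranges only over the operators $A_F$ with $F$ satisfying* (A1)–(A4), *and feasibility is required only for these operators. In particular, no feasible scheme built from $A$ and the resolvents of $F$ solves every solvable problem (3.1).*

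*Proof* Each operator $M$ used in Lemma 1.6, in the test problems and in the counterexamples has the form $W+N_C$, with $W$ bounded, linear and monotone. The bifunction $F(x,y)=\langle Wx,y-x\rangle$ satisfies (A1)–(A4), and $A_F=W+N_C$. The proofs of the negative statements therefore apply unchanged. The positive part of Theorem 2.5 applies because $A_F$ is maximal monotone and $D(A_F)\subset C$. □
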